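# Optimal Seat Inventory Control with Time-Varying Demand Bounds

Claude

*Autonomous unpublished manuscript*

We study single-leg revenue management with divisible requests, $m$ fare classes and $T$ booking periods. Demand is known only through lower and upper bounds for each class in each period and, optionally, on cumulative demand at the end of each period. Lan and Gao solved the case $T=1$ and left time-varying bounds open. We prove, for all $m$ and $T$, that nested booking limits reset once per period attain the best competitive ratio, or the least maximum regret, among all deterministic and randomized online policies. The limits come from a backward recursion and depend only on past sales. Computing the optimal ratio is NP-hard, even with per-period upper bounds alone. When only per-period bounds are given, we obtain a closed-form ratio for two fares and a polynomial-time approximation scheme for any number of fares. The scheme is fully polynomial for fixed $m$.

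---

## 1 Introduction

Competitive analysis lets a seller control bookings without a probability model of demand. The basic result under partial information is due to Lan and Gao (2007), whom we abbreviate as LG; its journal version is Lan, Gao, Ball and Karaesmen (2008). If the total demand of each fare class lies in a known interval, then static nested booking limits achieve the best competitive ratio (CR) and the least maximum absolute regret (MAR) of any online policy.

Bounds on totals say nothing about when requests arrive, and timing can matter greatly. Suppose class $i$, with fare $f_i$, can book only in period $i$, the highest fare books first, and each demand lies between zero and capacity. First-come-first-served then has CR one. Knowledge of the totals alone permits only $1/\sum_i(1-f_{i+1}/f_i)$, which approaches $1/m$ when fares are far apart. LG name time-varying bounds as an open problem. Their reduction to $m$ low-before-high (LBH) sequences no longer applies, since a high fare may have to be decided on before the demand for a lower fare is known.

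We make three contributions, all for divisible requests. First, we extend LG's optimality theorem to any number of periods, with both per-period and cumulative bounds (Theorem 1). The optimal policy is nested, changes its limits only between periods, and keeps no record of rejected requests. Second, we show that LG's efficient exact solution does not extend unless P = NP (Theorem 2). Third, for per-period bounds, we compute in polynomial time a policy of the same form whose CR is within any fixed factor $1-\varepsilon$ of optimal (Theorem 3).

Section 2 reviews earlier work and Section 3 sets up the model. Section 4 derives the optimal policy, and Section 5 specializes it to two fares. Section 6 treats computation and Section 7 concludes. All proofs are in the appendices.

## 2 Literature Review

Ball and Queyranne (2009) found the optimal CR without demand information, and LG added bounds on total demand. Later work treats overbooking (Lan, Ball and Karaesmen, 2011), pricing (Ma, Simchi-Levi and Teo, 2021), adjustable regret (Lan, 2023) and nested resource classes (Ahmadi-Javid and Mohammadi, 2026). Perakis and Roels (2010) optimize open-loop controls over polyhedral demand sets. Balseiro, Kroer and Kumar (2023) determine the best use of an unreliable point forecast. Golrezaei, Jaillet and Zhou (2023) do so for a convex set of forecasts with two fares, and give a heuristic for more. In both of these papers the forecast concerns totals over the horizon.

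The closest work is Gao (2008) and Gao, Ball and Karaesmen (2016), which study per-period bounds and develop heuristic booking controls. To our knowledge, no policy has been proved optimal among all online policies for general $m$ and $T$, and neither hardness nor an approximation scheme was known.

Several of our tools are borrowed. Classifying an input by the limit it reaches, and testing policies on LBH inputs, are LG's ideas. Chen, Chen and Zhou (2025) propagate feasibility conditions backward in other minimax problems with predictions, and give an approximation scheme for an ordering problem. Recursions of concave envelopes appear in repeated games (Aumann and Maschler, 1995) and in hedging with transaction costs (Roux and Zastawniak, 2009). Our hardness proof uses a policy that tracks a fixed fraction of the offline revenue, as in Lin et al. (2019). Rounding the states of a dynamic program goes back to Ibarra and Kim (1975).

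## 3 Problem Definition

There are $n>0$ seats and fares $f_1>\dots>f_m>0$. Put $f_{m+1}=0$ and $P=\{f_1,\dots,f_{m+1}\}$. An input lists a finite sequence of requests for each period $t=1,\dots,T$. A request has a class and a positive real size. The policy knows the current period and irrevocably accepts some part of each request before seeing the next, as in LG's continuous problem.

Let $d^t\in\mathbb R^m_+$ be the *profile* of period $t$, that is, its demand by class, and let $D^t=d^1+\dots+d^t$. An input is *admissible* if
$$L^t\le d^t\le U^t,\qquad A^t\le D^t\le B^t\qquad(t=1,\dots,T).$$
Vector inequalities, maxima and minima are componentwise. The bounds are finite and nonnegative, and some admissible input exists. We speak of *per-period bounds only* when $A^t=\sum_{s\le t}L^s$ and $B^t=\sum_{s\le t}U^s$. LG's model is $T=1$.

Set $A^0=B^0=0$. For $t=T-1,\dots,1$, replace $A^t$ by $\max(A^t,A^{t+1}-U^{t+1})$ and $B^t$ by $\min(B^t,B^{t+1}-L^{t+1})$. This leaves the admissible inputs unchanged. From any $D\in[A^{t-1},B^{t-1}]$, the possible profiles of period $t$ now form the nonempty box with corners
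$$\ell^t(D)=\max(L^t,A^t-D),\qquad u^t(D)=\min(U^t,B^t-D).$$
Let $D\le\hat D$ both lie in $[A^{t-1},B^{t-1}]$, and let $d$ lie in the box of $D$. The function $\ell^t(D)$ is nonincreasing and $D+u^t(D)$ is nondecreasing, so
$$d\ge \ell^t(\hat D),\qquad D+d\le \hat D+\min\{d,u^t(\hat D)\}.\tag{1}$$

Let $R^*(D)$ be the offline optimal revenue for total demand $D$. A *target* is a nondecreasing function $\varphi:\mathbb R^m_+\to\mathbb R$. A policy *meets* $\varphi$ if its expected revenue is at least $\varphi(D^T)$ on every admissible input. Meeting $zR^*$ means CR at least $z$, and meeting $R^*-r$ means MAR at most $r$. We write $z^*$ and $r^*$ for the optimal values. Replacing each accepted amount by its expectation makes a randomized policy deterministic, and preserves both feasibility and expected revenue. So it suffices to consider deterministic policies.

Bucket sizes $x\ge0$ define nested limits $b_j=\sum_{i\ge j}x_i$, with $b_{m+1}=0$. Let $s_i$ be the class-$i$ sales in the current period and $S_j=\sum_{i\ge j}s_i$. The *nested policy* accepts as much of each request as it can while keeping $S_j\le b_j$ for all $j$.

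A seller with revenue $R$ and $y$ unsold seats has *wealth*
$$\omega(p)=R+py,\qquad p\in P.$$
This is an affine function of a seat price $p$. Selling one unit of class $i$ adds $f_i-p$ to it. In the *relaxed problem* we allow $y<0$, but require the final wealth to be at least $\varphi(D^T)$ at every $p\in P$.

The relaxed problem is equivalent to the original one. A feasible policy that meets $\varphi$ has $\omega(p)\ge R\ge\varphi$. Conversely, run a relaxed policy and stop selling when the seats run out. If its final $y$ is nonnegative, the revenue is $\omega(0)$. Otherwise the revenue is at least $R-f_1|y|=\omega(f_1)$. For a nested policy, stopping amounts to using the limits $\min(b_j,y)$, with $y$ measured at the start of the period.

## 4 Optimal Policies for Time-Varying Bounds

We first solve one period of the relaxed problem under a general end-of-period requirement. We are given a box $[\ell,u]$, an initial wealth $\omega$, and a bounded function $\Psi(d,p)$ on $[\ell,u]\times P$ that is nondecreasing in $d$. The *one-period problem* asks for a policy with
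$$\omega(p)+\sum_i(f_i-p)s_i\ \ge\ \Psi(d,p)\qquad(p\in P)$$
on every sequence whose profile $d$ lies in $[\ell,u]$.

### 4.1 Sequence Reduction

After a run of a nested policy, let $j^*$ be the smallest $j\le m+1$ with $S_j=b_j$. The next result bounds the gain in wealth for every arrival order. Propositions 1–3 are proved in Appendix A.

**Proposition 1.** *On any sequence with profile $d$, the nested policy with buckets $x$ has $s_i=d_i$ for $i<j^*$. For $p=f_k\in P$ and $j=\min(j^*,k)$,*
$$\sum_i(f_i-p)s_i\ \ge\ \sum_{i\ge j}(f_i-p)x_i+\sum_{i<j}(f_i-p)d_i .$$

The demand of the classes $i\ge j^*$ is censored, and we replace it by its upper bound. The *imputed profile* is
$$\hat d_i=\min(s_i,u_i)\quad(i<j^*),\qquad \hat d_i=u_i\quad(i\ge j^*).\tag{2}$$
It can be computed from sales alone. Whenever $d\ge\ell$, it satisfies $\ell\le\min(d,u)\le\hat d\le u$.

### 4.2 A Linear Programming Formulation for One Period

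For $j=1,\dots,m+1$ and $p\in P$ with $p\le f_j$, define
$$H_j(p)=\sup\Big\{\Psi(d,p)-\sum_{i<j}(f_i-p)d_i:\ d\in[\ell,u],\ d_i=u_i\text{ for }i\ge j\Big\}.$$
Consider the linear system in $x\ge 0$
$$\omega(p)+\sum_{i\ge j}(f_i-p)x_i\ \ge\ H_j(p)\qquad(1\le j\le m+1,\ p\in P,\ p\le f_j).\tag{3}$$

**Proposition 2.** *(a) If any policy solves the one-period problem, then (3) is feasible.*

*(b) If $x$ satisfies (3), the nested policy with buckets $x$ ends with wealth at least $\Psi(\hat d,\cdot)$ on every sequence with profile $d\ge\ell$. In particular, it solves the one-period problem.*

System (3) can be solved explicitly. Let $\operatorname{cav}$ denote the least concave majorant of a function on $P$. Put $K_1=\operatorname{cav}H_1$ and, for $j=2,\dots,m+1$,
$$K_j=\operatorname{cav}G_j,\qquad G_j(p)=\begin{cases}K_{j-1}(p),&p>f_j,\\ H_j(p),&p\le f_j.\end{cases}$$
We write $\mathcal K[\ell,u;\Psi]=K_{m+1}$. This function is concave in $p$ and nondecreasing in $\Psi$.

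**Proposition 3.** *System (3) is feasible if and only if $\omega\ge\mathcal K[\ell,u;\Psi]$ on $P$. In that case a solution is obtained by setting, for $j=m,\dots,1$,*
$$x_j=\max_{p\in P,\ p<f_j}\frac{\big[K_j(p)-\omega(p)-\sum_{i>j}(f_i-p)x_i\big]^+}{f_j-p}.\tag{4}$$

### 4.3 Optimal Seat Inventory Control Policy

Define $w_t(D,p)$, for $D\in[A^t,B^t]$, by
$$w_T(D,p)=\varphi(D),\qquad w_{t-1}(D,\cdot)=\mathcal K\big[\ell^t(D),u^t(D);\ (d,p)\mapsto w_t(D+d,p)\big].\tag{5}$$
Call an affine function $\omega$ *safe at* $(t,D)$ if some relaxed policy, started after period $t$ with wealth $\omega$ and cumulative demand $D$, ends with wealth at least $\varphi(D^T)$ on every admissible continuation. The next proposition and Theorem 1 are proved in Appendix B.

**Proposition 4.** *The wealth $\omega$ is safe at $(t,D)$ if and only if $\omega\ge w_t(D,\cdot)$ on $P$. Moreover, $w_t$ is nondecreasing in $D$.*

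The *periodic nested policy* starts with $\hat D=0$ and does the following in each period $t$.

1. Compute $x$ from (4), using the current wealth, the box $[\ell^t(\hat D),u^t(\hat D)]$ and $\Psi(d,p)=w_t(\hat D+d,p)$.
2. Apply the nested limits $\min(b_j,y)$ throughout the period.
3. Add the imputed profile (2) to $\hat D$.

These steps lead to our main result.

**Theorem 1.** *Consider the continuous problem with any $m$ and $T$, any per-period and cumulative bounds, and any nondecreasing target $\varphi$. Some deterministic or randomized online policy meets $\varphi$ if and only if*
$$w_0(0,p)\le np\qquad\text{for all }p\in P.\tag{6}$$
*In that case the periodic nested policy meets $\varphi$. In particular:*

*(a) $z^*$ is the largest $z\in[0,1]$ for which (6) holds with $\varphi=zR^*$.*

*(b) $r^*=\max_{p\in P}\{w_0(0,p)-np\}$, where $w_0$ is computed with $\varphi=R^*$.*

*Each optimum is attained by a periodic nested policy.*

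For $T=1$ the policy is static, and we recover the optimality of nesting in LG's Theorems 1–3. For larger $T$, the theorem shows that revising limits within a period, randomizing, and observing lost demand all have no worst-case value.

## 5 The Two-Fare Problem

With two fares the recursion can be unrolled. A superscript such as $\ge t$ denotes a sum over the corresponding periods. The proof is in Appendix C.

**Proposition 5.** *Let $m=2$, with per-period bounds only, and put $q=f_2/f_1$. Then $z^*$ is the minimum of $1$ and the ratios*
$$\frac{nf_2+(f_1-f_2)\big(h+L_1^{\ge t}+qL_2^{>t}\big)}{q\,R^*\big(h+U_1^{\ge t},\,U_2^{\le T}\big)+(1-q)\,R^*\big(h+L_1^{\ge t},\,U_2^{\le t}+L_2^{>t}\big)}\tag{7}$$
*over $1\le t\le T$ and $h\in[L_1^{<t},U_1^{<t}]$, omitting zero denominators. For each $t$, at most six values of $h$ need to be checked.*

**Example.** LG's Example-1a has $n=100$, fares $(500,100)$ and both demands in $[40,80]$. With $T=1$, formula (7) gives $65/73\approx89.04\%$, the value they report. Now split the horizon into two periods, with each demand in $[20,40]$ in each period. The ratio for $t=1$ is $69/73$. For $t=2$ it is $(18000+400h)/(19600+400h)$, with $h\in[20,40]$. Hence $z^*=65/69\approx94.20\%$, and the worst-case relative loss is nearly halved.

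## 6 Computing the Optimal Policy

Recursion (5) has an $m$-dimensional state, so it is not an efficient algorithm in general. The next result shows that some such obstacle is unavoidable. Its proof is in Appendix D.

**Theorem 2.** *When $m$ and $T$ are part of the input, deciding whether $z^*\le1/2$ is NP-hard. This holds with per-period bounds only, all lower bounds zero, and a single class available in each period.*

Approximation is nevertheless possible. The offline revenue is a minimum over bid prices, and at any time only a narrow range of bid prices matters. We run the recursion on a rounded summary of demand over that range. The proof is in Appendix E.

**Theorem 3.** *Suppose there are per-period bounds only, and the data are rational with encoding length $\Lambda$. For every $\varepsilon\in(0,1)$, a policy with CR at least $(1-\varepsilon)z^*$ can be computed in time*
$$(\Lambda/\varepsilon)^{O(\min\{m,\ \varepsilon^{-1}\log(2/\varepsilon)\})}.$$
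*The policy is deterministic and nested, and resets its limits once per period from sales alone. The same bound applies to the number of arithmetic operations in each reset.*

## 7 Conclusions

Nested booking limits remain optimal when demand bounds vary over time, provided they are reset at the start of each period. Exact computation becomes NP-hard, while near-optimal limits can be found in polynomial time under per-period bounds. Our hardness proof uses large numbers and a growing number of classes, so it does not exclude a fully polynomial scheme for general $m$. Whether one exists is open, as is efficient approximation under cumulative bounds.

## Appendix A: The One-Period Problem

**Proof of Proposition 1.** If part of a class-$i$ request is rejected, some limit with index at most $i$ has been reached, and it stays reached. Hence $s_i=d_i$ for $i<j^*$. If $j=m+1$, this already gives the inequality. Otherwise, summation by parts gives
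$$\sum_{i\ge j}(f_i-p)s_i=(f_j-p)S_j-\sum_{i=j+1}^m(f_{i-1}-f_i)S_i .$$
The same identity holds with $x$ and $b$ in place of $s$ and $S$. The first terms of the two identities agree, because either $f_j=p$ or $S_j=b_j$. Since $S_i\le b_i$ for all $i$, we get $\sum_{i\ge j}(f_i-p)s_i\ge\sum_{i\ge j}(f_i-p)x_i$. Now add the terms with $i<j$. ∎

**Proof of Proposition 2.** (a) The LBH sequence with profile $d$ has one request of size $d_i$ for each $i=m,\dots,1$, in that order, with zero sizes omitted. Let $x$ be the policy's sales on the LBH sequence with profile $u$.

Fix $j$, a price $p\le f_j$, and $d\in[\ell,u]$ with $d_i=u_i$ for $i\ge j$. The LBH sequences for $d$ and $u$ agree through class $j$. On the sequence for $d$, therefore, $s_i=x_i$ for $i\ge j$. For $i<j$ we have $s_i\le d_i$ and $f_i>p$. Thus
$$\Psi(d,p)\le\omega(p)+\sum_{i\ge j}(f_i-p)x_i+\sum_{i<j}(f_i-p)d_i .$$
Taking the supremum over $d$ gives (3).

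(b) Fix $p=f_k$ and let $j=\min(j^*,k)$, so that $p\le f_j$. Obtain $e$ from $\hat d$ by raising the coordinates $i\ge j$ to $u_i$. Then $\hat d\le e\le u$, and $e_i\le d_i$ for $i<j$. By Proposition 1 and (3), the final wealth at $p$ is at least
$$H_j(p)+\sum_{i<j}(f_i-p)e_i\ \ge\ \Psi(e,p)\ \ge\ \Psi(\hat d,p).$$
If $d\in[\ell,u]$, then $\hat d\ge d$, which gives the last claim. ∎

**Proof of Proposition 3.** Write $\omega_j(p)=\omega(p)+\sum_{i\ge j}(f_i-p)x_i$. Then $\omega_{m+1}=\omega$ and $\omega_j=\omega_{j+1}+(f_j-p)x_j$.

We first claim that, given $\omega_{j+1}$, some $x_j\ge0$ makes $\omega_j\ge K_j$ if and only if $\omega_{j+1}(p)\ge K_j(p)$ for all $p\ge f_j$. Necessity holds because $(f_j-p)x_j\le0$ at those prices.

For sufficiency, take $x_j$ from (4). Then $\omega_j\ge K_j$ at all $p\le f_j$. If $x_j=0$, we are done. Otherwise the concave function $K_j-\omega_j$ vanishes at some $p<f_j$ and is nonpositive at $f_j$. It is therefore nonpositive beyond $f_j$, which proves the claim.

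Next we show by induction on $j$ that, given $\omega_j$, the constraints of (3) with index at most $j$ can be satisfied by some $x_1,\dots,x_{j-1}\ge0$ if and only if $\omega_j\ge K_j$. An affine function dominates $G$ exactly when it dominates $\operatorname{cav}G$, which settles $j=1$.

For $j+1$, the induction hypothesis and the claim reduce the constraints to two conditions: $\omega_{j+1}\ge K_j$ at $p\ge f_j$, and $\omega_{j+1}\ge H_{j+1}$ at $p\le f_{j+1}$. Together these say $\omega_{j+1}\ge G_{j+1}$, or equivalently $\omega_{j+1}\ge K_{j+1}$. The case $j=m+1$ is the proposition, and the solution constructed is (4). ∎

## Appendix B: The Optimal Policy

**Proof of Proposition 4.** We use backward induction. Both statements hold at $t=T$. Assume them at $t$.

A wealth is safe at $(t-1,D)$ exactly when some policy for period $t$ always turns it into a wealth that is safe at $(t,D+d)$. By the induction hypothesis, this is the one-period problem with $\Psi(d,p)=w_t(D+d,p)$, which is bounded and nondecreasing in $d$. Propositions 2 and 3 show that it is solvable if and only if $\omega\ge w_{t-1}(D,\cdot)$.

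For monotonicity, let $D\le\hat D$ and let $\omega$ be safe at $(t-1,\hat D)$. Starting from $(t-1,D)$, simulate the policy that witnesses this safety. In each period, pass to it the demand of each class up to the upper bound of its own current box, and reject the excess.

By (1), applied period by period, the simulated input is an admissible continuation from $\hat D$, and its cumulative demand always dominates the true one. Since $\varphi$ is nondecreasing, $\omega$ is safe at $(t-1,D)$. So every affine majorant of $w_{t-1}(\hat D,\cdot)$ dominates $w_{t-1}(D,\cdot)$. A concave function on $P$ is the minimum of its affine majorants, and hence $w_{t-1}(D,\cdot)\le w_{t-1}(\hat D,\cdot)$. ∎

**Proof of Theorem 1.** The initial wealth is $np$. By Section 3 and Proposition 4, $\varphi$ can be met if and only if (6) holds.

Assume (6), and run the periodic nested policy in the relaxed problem, with limits $b_j$. We claim that after each period $t$,
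$$D^t\le\hat D\in[A^t,B^t],\qquad \omega\ge w_t(\hat D,\cdot).$$
This holds at $t=0$. If it holds at $t-1$, then Proposition 3 shows that (4) solves (3). By (1), $d^t\ge\ell^t(\hat D)$. So Proposition 2(b) applies and gives final wealth at least $w_t(\hat D+\hat d,\cdot)$.

The profile $\hat d$ lies in the box of $\hat D$ and dominates $\min\{d^t,u^t(\hat D)\}$. By (1) again, $D^t\le\hat D+\hat d\in[A^t,B^t]$, which proves the claim. At $t=T$ we obtain $\omega\ge\varphi(\hat D)\ge\varphi(D^T)$. The actual policy is this relaxed policy stopped when the seats run out, so it meets $\varphi$.

Finally, $\mathcal K$ is nondecreasing in $\Psi$ and commutes with adding a constant to $\Psi$. Thus $w_0$ is continuous in $z$, so the largest $z$ in (a) exists. Also, replacing $R^*$ by $R^*-r$ lowers $w_0$ by $r$, which gives (b). ∎

## Appendix C: Two Fares

**Proof of Proposition 5.** Let $\varphi=zR^*$ with $z\le1$, and write $f\cdot d=f_1d_1+f_2d_2$. Taking a concave majorant does not change the values at the extreme prices $f_1$ and $0$. Also, $zR^*(D)-f\cdot D$ is nonincreasing in $D$. Induction in (5) therefore gives
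$$w_t(D,f_1)=zR^*(D+U^{>t}),\qquad w_t(D,0)=zR^*(D+L^{>t})-f\cdot L^{>t}.$$
In particular, (6) always holds at $p=f_1$ and $p=0$.

Monotonicity of $\Psi$ gives $H_3(0)\le H_2(0)$. Hence $K_3(f_2)=\max\{H_2(f_2),\ qH_1(f_1)+(1-q)H_2(0)\}$. That is, $w_{t-1}(D,f_2)$ is the larger of
$$\sup_{L_1^t\le d_1\le U_1^t}\big\{w_t(D+(d_1,U_2^t),f_2)-(f_1-f_2)d_1\big\}$$
and
$$qzR^*(D+U^{\ge t})+(1-q)\big[zR^*\big(D+(L_1^t,U_2^t)+L^{>t}\big)-f_1L_1^{\ge t}-f_2L_2^{>t}\big].$$

Unroll this recursion from $D=0$. Let $t$ be the period in which the second expression is chosen, and let $h$ be the class-1 demand before that period. Since $(1-q)f_1=f_1-f_2$, the resulting term is at most $nf_2$ exactly when $z$ is at most (7).

If the second expression is never chosen, the term is $zR^*(h,U_2^{\le T})-(f_1-f_2)h$, which never exceeds $nf_2$. Lastly, the denominator of (7) is piecewise affine in $h$ with at most four breakpoints. The ratio is monotone on each piece, so the breakpoints and the two endpoints suffice. ∎

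## Appendix D: Hardness

**Proof of Theorem 2.** We reduce from PARTITION (Karp, 1972). Given positive integers $\alpha_1,\dots,\alpha_N$ with sum $2\sigma$, it asks whether some subset sums to $\sigma$.

*The instance.* Put $F_1=4^{N+1}$, $F_2=4^{N+2}$ and $\kappa=\frac12(1/F_1-1/F_2)$, and define
$$\beta_k=\tfrac43\alpha_k\big(1-4^k/F_2-\kappa\big),\qquad n=2\sigma+\sum_k\beta_k,$$
$$\Gamma=\big(\tfrac34+\kappa\big)\sigma+\sum_k\beta_k\big(1-4^{k-1}/F_2\big),\qquad F_3=nF_2/\Gamma .$$
Then $0<\beta_k<4\alpha_k$ and $0<\Gamma<n$, so $F_3>F_2$. All these numbers have polynomial length.

For $k=1,\dots,N$, *block* $k$ consists of two periods. The first has demand in $[0,\alpha_k]$ at fare $4^k$. The second has demand in $[0,\beta_k]$ at fare $4^{k-1}$. Three final periods follow, with fares $F_1,F_2,F_3$ and demands in $[0,\sigma]$, $[0,n]$, $[0,n]$.

*A seat count.* For $a_k\in[0,\alpha_k]$ and $c_k\in[0,\beta_k]$, let $Z=\sum_k(a_k+c_k)$, which is at most $n$. Define
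$$V_0=\sum_k(4^ka_k+4^{k-1}c_k),\quad V_1=V_0+F_1\sigma-(Z+\sigma-n)^+,\quad V_2=nF_2,\quad V_3=nF_3,$$
$$\mu(a,c)=\max\Big\{\frac c2-a,\ \frac a2+\frac c8\Big\},\qquad \Phi=\sum_k\mu(a_k,c_k)+\sum_{j=1}^3\frac{V_j-V_{j-1}}{2F_j}.$$
The last sum equals $n+\frac38\sigma-\frac12\Gamma-V_0/(2F_2)-\kappa(Z+\sigma-n)^+$. Put
$$\psi_k(a,c)=\mu(a,c)-\frac{4^ka+4^{k-1}c}{2F_2}-\frac\kappa2(a+c).$$
Using $v^+=(v+|v|)/2$ and the definition of $\Gamma$, we obtain
$$\Phi=n-\sum_k\big[\psi_k(0,\beta_k)-\psi_k(a_k,c_k)\big]-\frac\kappa2\,|Z+\sigma-n| .$$

The function $\psi_k$ is strictly increasing in $c$, because the slope of $\mu$ in $c$ is at least $1/8$ and $4^{k-1}/(2F_2)+\kappa/2<1/8$. The function $\psi_k(\cdot,\beta_k)$ is convex, with a kink at $\beta_k/4\in(0,\alpha_k)$. By the choice of $\beta_k$, it has equal values at $0$ and $\alpha_k$, so it is strictly smaller between them.

Thus $\Phi\le n$. Equality holds exactly when every $c_k=\beta_k$, every $a_k\in\{0,\alpha_k\}$, and $\sum_ka_k=\sigma$.

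*If a partition exists, then $z^*\le\frac12$.* Take $(a,c)$ with $\Phi=n$. Send these demands in the blocks, and the upper bounds in the final periods. Regard the blocks and the final periods as $N+3$ stages. Let $\pi_s$ be the highest fare with positive demand in stage $s$. This sequence is nondecreasing.

Let $R_s$ and $O_s$ be the online and offline revenues after stage $s$, with $R_0=O_0=0$. The input may stop after any stage, so a policy with CR $z$ has $R_s\ge zO_s$. Summation by parts then gives
$$n\ \ge\ \sum_s\frac{R_s-R_{s-1}}{\pi_s}\ \ge\ z\sum_s\frac{O_s-O_{s-1}}{\pi_s}.$$
Block $k$ contributes $\beta_k$ to the last sum if $a_k=0$, and $\alpha_k+\beta_k/4$ otherwise. In both cases this is $2\mu(a_k,\beta_k)$. Since $Z+\sigma=n$, the offline revenues after the final periods are $V_1,V_2,V_3$. The last sum is therefore $2\Phi=2n$, and $z\le\frac12$.

*If no partition exists, then $z^*>\frac12$.* By compactness, $\Phi\le n-\eta$ everywhere, for some $\eta>0$. Consider the following policy.

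In the first period of block $k$, it keeps its sales at $\min\{a,\ a/2+\beta_k/8\}$, where $a$ is the demand so far in that period. Let $a_k$ be the final value of $a$. In the second period, it keeps its sales at $(c'-4a_k)^+/2$, where $c'$ is the demand so far in that period. Both rules are nondecreasing with slope at most one, so they can be followed online.

With $c'$ at its final value, set $c_k=\max\{c',\min(4a_k,\beta_k)\}\le\beta_k$. If $c'>4a_k$, the block's sales are $c_k/2-a_k$. Otherwise they are $a_k/2+c_k/8$. In both cases the policy sells $\mu(a_k,c_k)$ seats and earns $(4^ka_k+4^{k-1}c_k)/2$.

From then on, the policy tracks the offline revenue of the enlarged input in which block $k$ has demands $(a_k,c_k)$. After the blocks, that revenue is $V_0$. When a request at fare $F_j$ raises it by $\Delta$, the policy accepts $\Delta/(2F_j)$, which is at most half the request. Its final revenue is thus at least half the true offline revenue.

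Let $V_j'$ be the tracked revenue after final period $j$, with $V'_0=V_0$. Then $V'_j\le V_j$. For $j=1$, this holds because even with all $\sigma$ units present, the offline solution omits $(Z+\sigma-n)^+$ units, each of fare at least $1$. Total sales are
$$\sum_k\mu(a_k,c_k)+\sum_{j=1}^3\frac{V'_j-V'_{j-1}}{2F_j}.$$
This expression is nondecreasing in $V'_1,V'_2,V'_3$, so it is at most $\Phi\le n-\eta$.

Total demand never exceeds $4n$. Mix the accepted amounts of this policy with those of accepting everything, with weights $1-\tau$ and $\tau=\eta/(4n)$. The mixture sells at most $n$ seats and has CR at least $(1-\tau)/2+\tau>\frac12$. ∎

## Appendix E: The Approximation Scheme

**Proof of Theorem 3.** We take $1/\varepsilon$ to be an integer at least $8$ and obtain the factor $1-8\varepsilon$. Rescaling $\varepsilon$ then gives the theorem.

Let $g_\lambda(D)=\sum_i(f_i-\lambda)^+D_i$. Linear programming duality gives
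$$R^*(D)=\min_{\lambda\ge0}\{n\lambda+g_\lambda(D)\},\tag{8}$$
with a minimizer $\lambda^*\in P$. If $n\lambda\ge R^*(D)$, then $\lambda\ge\lambda^*$, and so $g_\lambda(D)\le R^*(D)$.

*Step 1: summaries.* Put $\rho=\varepsilon n/T$ and $\delta=\varepsilon\rho f_m$. Let $\lambda_{-1}=0$ and $\lambda_j=(\delta/n)(1+\varepsilon)^j$ for $0\le j\le J$, where $J$ is the first index with $\lambda_J\ge f_1$. Write $g(D)$ for the vector $(g_{\lambda_j}(D))_{j=0}^J$.

Let $\mathcal G$ consist of $0$ and those numbers $(\delta/T)(1+\varepsilon/T)^s$, $s=0,1,\dots$, that do not exceed $\sum_{i,t}f_iU_i^t$. For $v$ between $0$ and this sum, rounding down to $\mathcal G$ satisfies $\lfloor v\rfloor\ge(1-\varepsilon/T)v-\delta/T$.

Let $M$ be the least integer with $(1+\varepsilon)^M\ge\varepsilon^{-2}$. A *summary* is a vector $\gamma\in\mathcal G^{J+1}$ that, for some $j_0\in\{0,\dots,J\}$, is constant on $j\le j_0$ and zero on $j>j_0+M$. There are at most $(J+1)|\mathcal G|^{M+1}$ summaries. Define
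$$V(\gamma)=\min_{0\le j\le J}\{n\lambda_{j-1}+\gamma_j\}.$$
If $\gamma\le g(D)$, then $V(\gamma)\le R^*(D)$. To see this, choose $j$ with $\lambda_{j-1}\le\lambda^*\le\lambda_j$ in (8).

*Step 2: summaries can track the offline revenue.* Given any profiles $d^t\in[L^t,U^t]$, let $O_t=R^*(D^t)$. Let $j_t$ be the largest index with $n\lambda_{j_t}\le\max(\delta,\varepsilon O_t)$. It is nondecreasing in $t$, and
$$j>j_t+M\quad\Longrightarrow\quad n\lambda_j>O_t/\varepsilon.\tag{9}$$
Start from $\gamma^0=0$. With $v=\gamma^{t-1}+g(d^t)$, put
$$\gamma^t_j=\begin{cases}\lfloor v_{j_t}\rfloor,&j<j_t,\\ \lfloor v_j\rfloor,&j_t\le j\le j_t+M,\\ 0,&j>j_t+M.\end{cases}$$
By induction, $\gamma^t$ is a summary, is nonincreasing in $j$, and satisfies $\gamma^t\le\gamma^{t-1}+g(d^t)\le g(D^t)$. We claim that
$$V(\gamma^T)\ge(1-3\varepsilon)O_T-3\delta.\tag{10}$$

Take $j\ge j_T$. Let $s$ be the last period with $j>j_s+M$, or $s=0$ if there is none. By (9) and the remark after (8), $g_{\lambda_j}(D^s)\le\varepsilon n\lambda_j$. After period $s$, coordinate $j$ suffers only rounding losses. Hence
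$$\gamma_j^T\ge(1-\varepsilon)\big[g_{\lambda_j}(D^T)-g_{\lambda_j}(D^s)\big]-\delta .$$
By (8), $n\lambda_j+\gamma^T_j\ge(1-\varepsilon)O_T-\delta$.

For $j<j_T$, we have $\gamma_j^T=\gamma_{j_T}^T$ and $n\lambda_{j_T}\le\delta+\varepsilon O_T$. So $n\lambda_j+\gamma_j^T\ge(1-2\varepsilon)O_T-2\delta$ for every $j$. Since $n\lambda_{j-1}\ge(1-\varepsilon)n\lambda_j-\delta$, inequality (10) follows.

*Step 3: the recursion on summaries.* For a given $z$, let $\tilde w_T(\gamma,p)=zV(\gamma)$ and $\tilde w_{t-1}(\gamma,\cdot)=\mathcal K[L^t,U^t;\Psi^t_\gamma]$, where
$$\Psi^t_\gamma(d,p)=\max\{\tilde w_t(\gamma',p):\ \gamma'\text{ a summary},\ \gamma'\le\gamma+g(d)\}.$$
The zero summary is always eligible, and $\Psi^t_\gamma$ is nondecreasing in $d$. Each $H_j(p)$ is found by solving one linear program in $d$ for each $\gamma'$.

Let $w_t$ be given by (5) with $\varphi=zR^*$. Step 1, the linearity of $g$ and the monotonicity of $\mathcal K$ give, by backward induction,
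$$\gamma\le g(D)\quad\Longrightarrow\quad\tilde w_t(\gamma,\cdot)\le w_t(D,\cdot).$$

Try $z=(1-\varepsilon)^s$ for $s=1,2,\dots$, and keep the first value for which
$$\tilde w_0(0,p)\le(1-\varepsilon)np\qquad(p\in P).\tag{11}$$
This test succeeds whenever $z\le(1-\varepsilon)z^*$. Indeed, scaling all sales of an optimal policy by $1-\varepsilon$ shows that the wealth $(1-\varepsilon)np$ is safe at $(0,0)$, and Proposition 4 applies. The value kept therefore satisfies $z\ge(1-\varepsilon)^2z^*$. First-come-first-served gives $z^*\ge f_m/f_1$, so the number of trials is polynomial in $\Lambda/\varepsilon$.

*Step 4: the policy.* The policy updates $\gamma^t$ as in Step 2, using the imputed profiles $\hat d^t\in[d^t,U^t]$. After period $t$, define the reduced wealth
$$\omega^t(p)=R+p\big(y-(T-t)\rho\big).$$
We maintain $\omega^t\ge\tilde w_t(\gamma^t,\cdot)$ in the relaxed problem. At $t=0$ this is (11).

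In period $t$, compute $x$ from (4) for $\omega^{t-1}$ and $\Psi^t_{\gamma^{t-1}}$, and then add $\rho$ to $x_m$. The new buckets satisfy (3) for the wealth $\omega^{t-1}(p)+p\rho$, because each left side increases by $f_m\rho$ or $p\rho$. By Proposition 2(b),
$$\omega^t\ \ge\ \Psi^t_{\gamma^{t-1}}(\hat d^t,\cdot)\ \ge\ \tilde w_t(\gamma^t,\cdot).$$

At the end, $\omega^T$ is the actual wealth. Stop selling when the seats run out. By Section 3 and (10), and because imputed demand dominates true demand, the revenue is at least $z[(1-3\varepsilon)R^*(D^T)-3\delta]$.

If total demand exceeds $\rho$, then $R^*(D^T)\ge\rho f_m=\delta/\varepsilon$, so the revenue is at least $z(1-6\varepsilon)R^*(D^T)$. Otherwise every request is accepted, since all limits $b_1,\dots,b_m$ are at least $\rho$ and $\rho\le n$. The CR is therefore at least $(1-\varepsilon)^2(1-6\varepsilon)z^*\ge(1-8\varepsilon)z^*$.

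*Step 5: running time.* Both $J$ and $|\mathcal G|$ are polynomial in $\Lambda/\varepsilon$, and $M=O(\varepsilon^{-1}\log(1/\varepsilon))$. Each trial solves $O(Tm^2)$ linear programs of polynomial size for each pair of summaries. The table $\tilde w$ is built from their values by additions, comparisons and $O(mT)$ successive rounds of interpolation between fares. Bit lengths thus stay polynomial in $\Lambda/\varepsilon$ and the number of summaries. The total time is $(\Lambda/\varepsilon)^{O(M)}$, and each reset repeats one step of the recursion.

For the bound $(\Lambda/\varepsilon)^{O(m)}$, index $g$ and the summaries by $P$ instead, and allow every vector in $\mathcal G^{m+1}$. Set $V(\gamma)=\min_{p\in P}\{np+\gamma_p\}$ and round every coordinate down in each period. Then $\gamma\le g(D)$ still implies $V(\gamma)\le R^*(D)$, and (8) gives $V(\gamma^T)\ge(1-\varepsilon)O_T-\delta$. Steps 3 and 4 apply unchanged. ∎
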